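# The k-Connected d-Dominating Set Polytope for All k and d: Dimension and Facet Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchanan, Sung, Butenko and Pasiliao (2015) found the dimension of the k-connected d-dominating set polytope when d ≥ k. In the full-dimensional case, they also determined which 0-1 bounds induce facets. We remove both restrictions. For every graph and all positive integers k and d, the affine hull is spanned by at most n² explicit sets, namely the d-dominating k-blocks of the graph and of its vertex-deleted subgraphs. This gives the dimension and the facet-inducing bounds in polynomial time, even when k and d are part of the input.

For d = k − 1, a counting formula gives the dimension to within one. That formula can be far off for every d ≤ k − 2, and for d ≤ k − 3 the dimension encodes the rank of an arbitrary 0-1 matrix.

We also address two open problems on r-robust vertex-cut inequalities, which are valid when d ≥ k. Recognizing their facets takes polynomial time for bounded k + r, and is NP-hard when either k or r is unbounded. Separating them is NP-hard for all fixed k and r ≥ 1.

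## 1 Introduction

A wireless network without fixed infrastructure can route its traffic through a connected dominating set (CDS). Two parameters describe how well such a backbone withstands failures: its vertex-connectivity k, and the number d of backbone neighbors guaranteed to each remaining vertex. A backbone meeting both requirements is a k-connected d-dominating set (k-d-CDS).

Integer programming methods for this problem rely on the convex hull of the feasible sets. Its basic theory is due to Buchanan et al. (2015) and assumes d ≥ k. Under that assumption, supersets of feasible sets are feasible, so one finds the dimension by deleting single vertices from the whole vertex set.

The case d < k arises when the backbone needs more protection than its clients, as in the 2-connected dominating set problem. Here the whole vertex set may be infeasible, some vertices may be removable only together, and the union of two feasible sets may be infeasible. We show that the dimension and the facet-inducing bounds can nevertheless be determined for all k and d.

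### 1.1 Notation and terminology

Throughout, G = (V, E) is a simple graph with n vertices, and k and d are positive integers. For W ⊆ V, let N(W) be the set of vertices outside W with a neighbor in W. One set is *complete* to another if all edges between them are present. We write S + v and S − v for adding and deleting a vertex.

A set S ⊆ V is *k-connected* if |S| ≥ k + 1 and G[S ∖ Y] is connected whenever |Y| < k. A *k-block* of a graph is a maximal k-connected set of its vertices. The set S is *d-dominating* in G if each vertex of V ∖ S has at least d neighbors in S.

**Definition 1.** A *k-d-CDS* is a set that is k-connected and d-dominating. We write $\mathcal F$ for the family of all k-d-CDSs of G, and $P_I=\operatorname{conv}\{\chi^S : S\in\mathcal F\}$ for the *k-d-CDS polytope*.

Here $\chi^S$ is the characteristic vector of S. We put $e_v=\chi^{\{v\}}$ and $x(S)=\sum_{v\in S}x_v$. The dimension of a family of sets is that of the affine hull of its characteristic vectors. The empty family has dimension −1.

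A set C is a *vertex-cut* if G − C is disconnected or has at most one vertex. It is *r-robust* if C ∖ R is a vertex-cut whenever |R| ≤ r.

### 1.2 Existing polyhedral results

Fujie (2004) studied the case k = d = 1 through maximum leaf spanning trees. Theorem 2 of Buchanan et al. (2015), which is the result we improve, covers d ≥ k. It states that, for k-connected G,

$$\dim P_I=n-|\Psi_{k,d}(G)|,$$

where $\Psi_{k,d}(G)$ consists of the vertices that have degree below d or lie in a vertex-cut of size k. It also treats the bounds when $P_I$ is full-dimensional. Then each bound $x_v\le 1$ induces a facet, and $x_v\ge0$ does so exactly when v lies in no vertex-cut of size k + 1 and v and its neighbors all have degree above d.

A k-d-CDS is an ℓ-ℓ-CDS for ℓ = min{k, d}, so Lemma 1 of the same paper gives

$$|S\cap C|\ge\min\{k,d\}\qquad\text{for every } S\in\mathcal F \text{ and every vertex-cut } C. \tag{1}$$

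Extending inequalities of Gendron et al. (2014), that paper also proves that for d ≥ k every r-robust vertex-cut C gives the valid inequality

$$x(C)\ge k+r. \tag{2}$$

It characterizes when (2) induces a facet for k = d = 1 and r = 0. The other parameter values, and the complexity of separation for r ≥ 1, are posed there as open problems.

Formulations covering cases with d < k also appear in do Forte et al. (2013) and Ahn and Park (2014). Integrality gaps and approximation are studied by Ene et al. (2013) and Nutov (2020), among others. We know of no earlier determination of dim $P_I$ for arbitrary graphs when d < k.

### 1.3 Our contributions

In Section 2, we express every k-d-CDS in terms of k-blocks.

In Section 3, we prove the main result, Theorem 1. It gives the affine hull, the dimension and the facet-inducing bounds for every graph and all k and d. It also gives a polynomial-time facet test for any integer inequality whose right-hand side is bounded once the variables with negative coefficients are complemented. We then ask when the dimension can be found by counting. Theorem 2 shows that this is possible to within one for d = k − 1, and gives purely graph-theoretic conditions for full dimension in that case. Proposition 1 and Theorem 3 show what goes wrong for smaller d.

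In Section 4, we treat the two open problems on the inequalities (2).

## 2 Properties of k-d-CDS

We begin with standard facts; see Matula (1978) for k-blocks.

**Lemma 1.**

1. *If two k-connected sets share at least k vertices, their union is k-connected. Hence each k-connected set lies in exactly one k-block.*
2. *If S is k-connected and v has at least k neighbors in S, then S + v is k-connected.*
3. *An n-vertex graph has at most n k-blocks. They can be listed in time polynomial in n, uniformly in k.*

*Proof.* After fewer than k vertices are deleted, a common vertex survives in part 1, and a neighbor of v in S survives in part 2.

For part 3, assume n > k and start from the single set V. While some current set U has more than k vertices and is not k-connected, replace it by two proper subsets that cover U, share exactly k − 1 vertices, and have no edge between their private parts. The sum of |U| − k + 1 over the current sets is unchanged, and its terms stay positive. So the process ends with at most n sets. Every k-connected set stays inside some current set, so the k-blocks are among the final sets. □

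For disjoint sets I, O ⊆ V, let

$$\mathcal F(I,O)=\{S\in\mathcal F: I\subseteq S,\ S\cap O=\emptyset\}.$$

**Definition 2.** The family $\mathcal B(I,O)$ consists of those members of $\mathcal F(I,O)$ that are k-blocks of G − O, or of G − O − u for some vertex u. We write $\mathcal B=\mathcal B(\emptyset,\emptyset)$.

By Lemma 1, $\mathcal B(I,O)$ has at most n² members and can be listed in polynomial time.

For a k-connected set T ⊆ V ∖ O, let B be the k-block of G − O containing it, and put

$$Z_O(T)=\{u\in B\setminus T: T \text{ is a } k\text{-block of } G-O-u\}.$$

Every k-connected proper superset of T in G − O contains $Z_O(T)$. A *layer of (I, O)* is a nonempty set $Z_O(T)$ with $T\in\mathcal F(I,O)$. Let L(I, O) be the linear span of the vectors $\chi^T-\chi^{T'}$ with $T,T'\in\mathcal B(I,O)$. When I = O = ∅, we write Z(T) and L, and speak of the layers of G.

The next lemma is the key step. Its proof ends by inverting a triangular system, as in Möbius inversion (Rota 1964).

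**Lemma 2 (Block expansion).** *Let $S\in\mathcal F(I,O)$, and let B be the k-block of G − O containing S.*

1. *The set B ∖ S is a disjoint union of layers of (I, O).*
2. *The vector $\chi^S$ is an affine combination, with integer coefficients, of the vectors $\chi^T$ with $T\in\mathcal B(I,O)$.*

*Moreover, the characteristic vector of every layer of (I, O) lies in L(I, O).*

*Proof.* For u ∈ B ∖ S, let $B_u$ be the k-block of G − O − u containing S. Lemma 1 gives $S\subseteq B_u\subseteq B-u$. A superset of a d-dominating set is d-dominating, so B and all the sets $B_u$ belong to $\mathcal B(I,O)$.

Let $\mathcal T=\{B_u:u\in B\setminus S\}$. Since the k-block of G − O − u containing S is unique,

$$Z_O(T)=\{u\in B\setminus S: B_u=T\}\qquad\text{for } T\in\mathcal T.$$

These sets are layers, and they partition B ∖ S. This proves part 1.

Let $T\in\mathcal T$ and u ∈ B ∖ S. If u ∉ T, then T is a k-connected set of G − O − u containing S, so $T\subseteq B_u$. Conversely, $T\subseteq B_u$ implies u ∉ T. Therefore

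$$\chi^B-\chi^T=\sum_{T'\in\mathcal T:\ T'\supseteq T}\chi^{Z_O(T')}\qquad\text{for } T\in\mathcal T. \tag{3}$$

By (3) and downward induction on |T|, each $\chi^{Z_O(T)}$ is an integer combination of the vectors $\chi^B-\chi^{T'}$ with $T'\in\mathcal T$. Substituting into $\chi^S=\chi^B-\sum_{T\in\mathcal T}\chi^{Z_O(T)}$ proves part 2.

Finally, given any layer $Z_O(T)$, apply this argument with S = T. Then $B_u=T$ for $u\in Z_O(T)$, so $T\in\mathcal T$ and $\chi^{Z_O(T)}\in L(I,O)$. □

### 2.1 Layers when d = k − 1

In this subsection, d = k − 1 ≥ 1. Fix $T\in\mathcal F$. For u ∉ T, let $X_u=N(u)\cap T$, so that $|X_u|\ge k-1$. We call two kinds of subsets of V ∖ T *addable*:

- a singleton {u} with $|X_u|\ge k$;
- an edge {u, w} such that $X_u$ and $X_w$ are distinct sets of size k − 1.

**Lemma 3.** *If A is addable, then $T\cup A\in\mathcal F$. If no set is addable, then T is a k-block of G, and every component W of G − T is complete to N(W), which is a vertex-cut of size k − 1.*

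*Proof.* Lemma 1 handles singletons. Let A = {u, w} be addable, and delete a set Y of fewer than k vertices from T ∪ A. The set T ∖ Y is nonempty and connected. If u survives but has no neighbor in T ∖ Y, then $Y=X_u$. In that case w survives and has a neighbor in T ∖ Y. The same holds with u and w exchanged, so T ∪ A is k-connected.

Suppose that no set is addable. Then all vertices u of a component W have the same set $X_u$, and it has size k − 1. This set is N(W), and it separates W from the nonempty set T ∖ N(W). Hence no k-connected superset of T meets W. □

Call a vertex *forced* if it belongs to every member of $\mathcal F$.

**Lemma 4.** *Every layer of G has at most two vertices. If Z(T) = {u, w}, then:*

1. *the set {u, w} is addable;*
2. *every member of $\mathcal F$ that misses a vertex of $X_w$ contains u but not w;*
3. *if some member of $\mathcal F$ contains w but not u, then $X_w$ is complete to $V\setminus(X_w+u)$, and all vertices of $X_w$ are forced.*

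*Proof.* If Z(T) is nonempty, then T is not a k-block of G, so some set is addable. By Lemma 3, every addable set contains Z(T). Thus |Z(T)| ≤ 2, and if Z(T) = {u, w}, then this is the only addable set. This proves part 1.

It follows that every vertex outside T has exactly k − 1 neighbors in T, and that uw is the only edge of G − T whose ends have different neighborhoods in T. Delete this edge from G − T, and let $W_u$ and $W_w$ be the components containing u and w. They are distinct, because their vertices have neighborhoods $X_u$ and $X_w$ in T, respectively. The set $C=N(W_w)=X_w+u$ is a vertex-cut of size k, and w is the only neighbor of u in $W_w$.

For part 2, let $S\in\mathcal F$ miss a vertex $y\in X_w$. By (1), S ∩ C = C − y. So u ∈ S, and S ∖ C is connected. If w ∈ S, then $S\subseteq W_w\cup C$. All neighbors of u in S then lie in $X_w-y+w$, which has only k − 1 vertices. This contradicts the k-connectivity of S.

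For part 3, let $S\in\mathcal F$ contain w but not u. Since $S\setminus X_w$ is connected, $S\subseteq W_w\cup X_w$. A vertex outside $W_w\cup C$ has at least k − 1 neighbors in S and none in $W_w$, so it is complete to $X_w$. The set $W_w$ is also complete to $X_w$, which gives the first assertion.

Because $X_u\ne X_w$, this implies $W_u=\{u\}$. Thus u has degree exactly k in G, and every k-connected set containing u contains w. By part 2, no member of $\mathcal F$ misses a vertex of $X_w$. □

## 3 The k-d-CDS polytope

For an inequality $a^\top x\ge b$ with integer data, define its *level* as

$$\beta=b-\sum_{v:\,a_v<0}a_v.$$

This is its right-hand side after the variables with negative coefficients are complemented. If β < 0, the inequality holds strictly on the whole unit cube.

**Theorem 1 (Dimension and facets for all k and d).** *Let G be any graph, and let k and d be any positive integers.*

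1. *For all disjoint I, O ⊆ V, the characteristic vectors of $\mathcal F(I,O)$ and those of $\mathcal B(I,O)$ have the same affine hull. In particular,*
$$\dim P_I=\dim\mathcal B.$$
2. *Suppose that $\dim P_I\ge1$, and let v ∈ V. Then:*
   - *$x_v\le1$ induces a facet if and only if $\dim\mathcal B(\{v\},\emptyset)=\dim\mathcal B-1$;*
   - *$x_v\ge0$ induces a facet if and only if $\dim\mathcal B(\emptyset,\{v\})=\dim\mathcal B-1$.*
3. *Given an integer inequality of level β ≥ 0, one can decide whether it is valid for $P_I$ and, if so, find the dimension of its face, in time $(n+1)^\beta$ times a polynomial in the input size.*

*The affine hulls and dimensions in parts 1 and 2 are computable in polynomial time. All these time bounds hold with k and d in the input.*

*Proof.* Part 1 follows from $\mathcal B(I,O)\subseteq\mathcal F(I,O)$ and Lemma 2. The faces in part 2 have vertex sets corresponding to $\mathcal F(\{v\},\emptyset)$ and $\mathcal F(\emptyset,\{v\})$, so part 2 follows from part 1. Each computation is Gaussian elimination on at most n² vectors, which are listed using Lemma 1.

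For part 3, let A be the support of a, and let $A^-$ be the set where a is negative. For I ⊆ A,

$$a(I)-a(A^-)=\sum_{v\in I\triangle A^-}|a_v|\ \ge\ |I\triangle A^-|.$$

Hence a(I) ≤ b implies $|I\triangle A^-|\le\beta$. So all such sets I can be found among at most $(n+1)^\beta$ candidates.

By part 1, the inequality is valid exactly when $\mathcal B(I,A\setminus I)$ is empty for every I ⊆ A with a(I) < b. In that case, its face is affinely spanned by the union of the families $\mathcal B(I,A\setminus I)$ with a(I) = b. Gaussian elimination, processing one vector at a time, gives the dimension. □

Theorem 1 contains the earlier theorem. If d ≥ k, then $\mathcal F$ is closed under supersets by Lemma 1. So $\mathcal B(I,O)$ consists of the members of $\mathcal F(I,O)$ of the form V ∖ O or (V ∖ O) − u. For k-connected G, this gives $\mathcal B=\{V\}\cup\{V-u:u\notin\Psi_{k,d}(G)\}$, which has dimension $n-|\Psi_{k,d}(G)|$.

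Part 3 goes beyond the 0-1 bounds, which have level 0. The vertex-cut, domination and linearized separator inequalities in the three formulations of Buchanan et al. (2015) all have level at most max{k, d}. For fixed k and d, each can therefore be tested for inducing a facet in polynomial time.

### 3.1 A counting formula when d = k − 1

Assume $\mathcal F\ne\emptyset$. A vertex is *fixed* if it lies in all members of $\mathcal F$ or in none. Two vertices that are not fixed are *tied* if they lie in the same members. Let c(G) be the number of equivalence classes of this relation.

Being fixed or tied is expressed by an equation $x_v=0$, $x_v=1$ or $x_u=x_w$. By Theorem 1, these equations can be read off from $\mathcal B$. They show that $\dim P_I\le c(G)$ always holds. The theorem of Buchanan et al. (2015) gives equality for d ≥ k.

**Theorem 2 (The case d = k − 1).** *Let d = k − 1 ≥ 1, and suppose that G has a k-d-CDS.*

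1. *We have $c(G)-1\le\dim P_I\le c(G)$. If no k − 1 vertices have n − k or more common neighbors, then $\dim P_I=c(G)$, and each class is a vertex or an edge.*
2. *$P_I$ is full-dimensional if and only if, for every u ∈ V, some k-block of G − u is d-dominating in G.*
3. *If $P_I$ is full-dimensional, then for each v ∈ V:*
   - *$x_v\le1$ induces a facet if and only if, for every u ≠ v, some k-block of G − u contains v and is d-dominating in G;*
   - *$x_v\ge0$ induces a facet if and only if, for every u ≠ v, some k-block of G − u − v is d-dominating in G.*

*Proof.* By Theorem 1, L is the linear space parallel to $P_I$.

*Part 1.* We consider two cases.

First, suppose that $\mathcal F$ contains two k-blocks B and B′ of G. Let W be a component of G − B that meets B′, and let X = N(W). By Lemma 3, X is a vertex-cut of size k − 1 that is complete to W. Since B′ is k-connected, B′ ⊆ W ∪ X. Domination by B′ then shows that X is complete to all of V ∖ X. In particular, the hypothesis on common neighbors fails.

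By (1), each $S\in\mathcal F$ contains X. Also, S ∖ X is a nonempty connected subset of one component of G − X. Any further vertex of that component with a neighbor in S ∖ X has at least k neighbors in S. So S can be enlarged within $\mathcal F$, one vertex at a time, until it contains the whole component.

Let $W_1,\dots,W_p$ be the components of G − X that meet some member of $\mathcal F$. Let $R_i$ be the set of vertices of $W_i$ that lie in every member meeting $W_i$. The enlargement shows that $e_v\in L$ for $v\in W_i\setminus R_i$. Comparing $X\cup W_i$ with $X\cup W_j$ then gives $\chi^{R_i}-\chi^{R_j}\in L$.

The vertices of each $R_i$ lie in the same members of $\mathcal F$, and all vertices outside the sets $W_i$ are fixed. If q of the sets $R_i$ are nonempty, it follows that

$$\dim L\ \ge\ \sum_i|W_i\setminus R_i|+q-1\ \ge\ c(G)-1.$$

Second, suppose that $\mathcal F$ contains exactly one k-block B of G. Then every member of $\mathcal F$ lies in B. By Lemma 2, the union of the layers is exactly the set of vertices that are not fixed. Every vector of L is constant on each class, so each layer is a union of classes.

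If the two vertices of each two-vertex layer are tied, then the layers are exactly the classes. Hence dim L = c(G), and Lemma 4 shows that each class is a vertex or an edge.

Otherwise, Lemma 4(3) gives a vertex u and a set X of k − 1 forced vertices that is complete to V ∖ (X + u). Again the hypothesis on common neighbors fails. Consider any two-vertex layer Z(T′). We have X ⊆ T′, and the two vertices of the layer have different neighborhoods of size k − 1 in T′. They cannot both be complete to X, so one of them is u.

Thus L and $e_u$ together span the unit vectors of all vertices that are not fixed. This gives dim L ≥ c(G) − 1.

*Part 2.* The stated condition says that no vertex is forced, so it is necessary. Suppose that it holds. We claim:

(∗) G is k-connected, and all its layers are singletons.

Let $B\in\mathcal F$ be a k-block of G. If B ≠ V, then Lemma 3 gives a vertex-cut of size k − 1, whose vertices are forced by (1). So B = V.

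Now suppose that Z(T) = {u, w}. Some member of $\mathcal F$ misses a vertex of $X_u$. By Lemma 4(2), with u and w exchanged, it contains w but not u. Lemma 4(3) then produces a forced vertex. This contradiction proves (∗).

Each vertex u is missed by some member of $\mathcal F$, so it lies in a layer by Lemma 2. By (∗), $e_u\in L$. Hence $P_I$ is full-dimensional.

*Part 3.* Each condition says that every u ≠ v is missed by some k-d-CDS on the face. If it fails, the face also satisfies $x_u=1$ and is not a facet.

Suppose that the first condition holds. The layers of ({v}, ∅) are layers of G, so they are singletons. Lemma 2 gives $e_u\in L(\{v\},\emptyset)$ for every u ≠ v, and the face has dimension n − 1.

Suppose that the second condition holds. The members of $\mathcal F(\emptyset,\{v\})$ are k-d-CDSs of G − v. So G − v has no forced vertex, and (∗) applies to it. The layers of (∅, {v}) are layers of G − v. Lemma 2 now gives $e_u\in L(\emptyset,\{v\})$ for every u ≠ v. □

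For 2-connected dominating sets, part 1 gives dim $P_I$ = c(G) in every feasible graph of maximum degree at most n − 3.

The value c(G) − 1 does occur. Join a clique of size k − 1 completely to two disjoint edges. There are then exactly two k-d-CDSs, so the dimension is 1, while c(G) = 2. With a clique of size k instead, no vertex is forced. Thus, unlike for d ≥ k, full dimension does not require (k + 1)-connectivity.

### 3.2 The limits of counting

**Proposition 1.** *For all 1 ≤ d ≤ k − 2 and m ≥ 3, there is a graph on 2m + k − 1 vertices with $c(G)-\dim P_I=m$.*

*Proof.* Let H be the chain of triangles $\{v_{i-1},u_i,v_i\}$ for i = 1, …, m. Join a clique D of size k − 2 completely to H.

If $S\in\mathcal F$, then S ∖ D is 2-connected, so it is one of the triangles. Since |S| ≥ k + 1, we have D ⊆ S. Conversely, each triangle together with D is a k-d-CDS.

These m sets are affinely independent, because $u_i$ lies only in the i-th. The vertices $u_1,\dots,u_m,v_1,\dots,v_{m-1}$ represent the classes. Thus dim $P_I$ = m − 1 and c(G) = 2m − 1. □

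When d ≤ k − 3, the rank computation in Theorem 1 can involve an arbitrary 0-1 matrix.

**Theorem 3 (Arbitrary matrices occur).** *Let 1 ≤ d ≤ k − 3. Let M be a 0-1 matrix with q columns, t ≥ 1 ones, and no zero row. One can construct, in time polynomial in k + q + t, a graph with n = O(k + q + t) vertices such that*

$$n-\dim P_I=\begin{cases}q-\operatorname{rank}M+d&\text{if } d=k-3,\\ q-\operatorname{rank}M&\text{if } d<k-3.\end{cases}$$

*The graph has vertices $m_1,\dots,m_q$ such that a vector y occurs as their coefficients in an equation valid for $P_I$ if and only if My = 0.*

*Proof.* Build a graph H from the following disjoint pieces.

- For each column j, take a vertex $m_j$.
- For each row with s ones, take a wheel on 4s vertices. Assign four of its vertices to each column in which that row has a one.
- For each wheel vertex u, assigned to column j, take a path $P_u$ on six vertices and make it complete to $\{u,m_j\}$.
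- Take a clique Q on k + 2 vertices.

Obtain G by joining a clique D of size k − 3 completely to H.

We first examine a 3-connected set Y of H. If Y meets Q, then Y ⊆ Q. If Y meets $P_u$, then $Y\subseteq P_u\cup\{u,m_j\}$, since u and $m_j$ separate the path from everything else. The first path vertex in Y needs three neighbors, so $u,m_j\in Y$. In the remaining case, Y lies in a wheel. Rim vertices have degree three in the wheel, so Y is the whole wheel. In the last two cases, H[Y] has a vertex of degree three.

Conversely, the following sets are 3-connected: each wheel, each subset of Q with at least four vertices, and $\{u,m_j\}$ together with any subpath of $P_u$ on at least three vertices. Adding D to any of them gives a member of $\mathcal F$.

Let $S\in\mathcal F$. Then Y = S ∖ D is 3-connected. If Y ⊄ Q, its vertex of degree three forces D ⊆ S. If d = k − 3, then D ⊆ S in all cases, by (1). If d < k − 3, then $(D-z)\cup Q\in\mathcal F$ for every z ∈ D.

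Now let $a^\top x=b$ be valid for $P_I$, and put $y_j=a_{m_j}$. The feasible sets above give, in order:

1. a vanishes on Q, and b = a(D);
2. if d < k − 3, then a vanishes on D;
3. a vanishes on each $P_u$, as we see by extending either half of the path one vertex at a time;
4. $a_u=-y_j$ for each wheel vertex u assigned to column j;
5. My = 0, since a sums to zero on each wheel.

Conversely, these five conditions imply a(S ∖ D) = 0 and a(S ∩ D) = b for every $S\in\mathcal F$.

The valid equations are therefore parametrized by a vector y ∈ ker M, together with d free coefficients on D when d = k − 3. The space of valid equations has dimension n − dim $P_I$, which proves the formula. □

For example, let M encode the equations

$$y_i+z_i=0,\qquad y_i+z_i'=0,\qquad z_i+z_i'+y_{i+1}=0\qquad(i=1,\dots,s).$$

Its kernel is a line on which $y_{s+1}=2^sy_1$. So for fixed k and d ≤ k − 3, there are graphs for which every integer system defining the affine hull has a coefficient of absolute value $2^{\Omega(n)}$.

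## 4 The r-robust vertex-cut inequalities

In this section d ≥ k, so that (2) is valid and $\mathcal F$ is closed under supersets. Since (2) has level k + r, Theorem 1 decides in time $n^{k+r+O(1)}$ whether it induces a facet.

In the full-dimensional case, the test has the following explicit form. Conditions of this kind are familiar for set covering polytopes (Balas and Ng 1989, Sassano 1989). For K ⊆ C, let $S_K=(V\setminus C)\cup K$, and put

$$\mathcal K=\{K\subseteq C:\ |K|=k+r,\ S_K\in\mathcal F\}.$$

**Corollary 1.** *Let d ≥ k, let $P_I$ be full-dimensional, and let C be an r-robust vertex-cut. Then (2) induces a facet if and only if*

1. *the vectors $\chi^K$ with $K\in\mathcal K$ span $\mathbb R^C$, and*
2. *for each v ∉ C, there is $K\in\mathcal K$ with $S_K-v\in\mathcal F$.*

*Proof.* By Theorem 1, the face is affinely spanned by the sets $S_K$ and the feasible sets $S_K-v$, where $K\in\mathcal K$ and v ∉ C. Its dimension is therefore $\dim\mathcal K$ plus the number of vertices v satisfying condition 2.

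These two terms are at most |C| − 1 and n − |C|, respectively. The members of $\mathcal K$ have a common positive size, so $\dim\mathcal K=|C|-1$ is equivalent to condition 1. □

The next theorem shows that bounding only one of k and r is not enough. Unless NP = coNP, it rules out a good characterization covering all parameters. Naumann et al. (2024) prove an analogous hardness result for cut inequalities of lifted multicut polytopes.

**Theorem 4.** *It is NP-hard to decide whether (2) induces a facet, even when $P_I$ is full-dimensional and C is known to be r-robust, in each of these cases:*

1. *r = 0 and d = k, with k part of the input;*
2. *k = d = 1, with r part of the input.*

*Proof.* *Case 1.* We reduce from deciding whether a nonempty graph $H_0$ has a stable set of size t ≥ 1. Put k = t + 1. Let H be the disjoint union of $H_0$ and a star with center z and leaf set J, where |J| = k + 1.

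To form G, make C = V(H) a clique. For each edge e of H, add a new clique $A_e$ on |C| − 1 vertices. Join one vertex of $A_e$ to both ends of e, and match its other vertices with C ∖ e. Then C is a vertex-cut.

Let K ⊆ C have size k. If K contains an edge e of H, it has only k − 1 neighbors in $A_e$. These separate K from the rest of $A_e$ in $G[S_K]$, so $K\notin\mathcal K$.

If K is stable in H, then each $K\cup A_e$ consists of two cliques joined by a matching of size k, so it is k-connected. This remains true after deleting a vertex of $A_e$ that has no neighbor in K. These sets share K, so their union is k-connected by Lemma 1. Each omitted vertex has at least k selected neighbors in its own clique. Thus $\mathcal K$ consists of the stable k-sets of H, and $S_K-v\in\mathcal F$ whenever $K\in\mathcal K$ and v ∉ C has no neighbor in K.

Every vertex of C is missed by some stable set J − j. Every vertex outside C has at most one neighbor in J, so it has none in some J − j. Hence condition 2 of Corollary 1 holds. Also $V-v\in\mathcal F$ for every v, so $P_I$ is full-dimensional.

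The sets J − j span $\mathbb R^J$. Together with the stable sets J − j − j′ + v for $v\in V(H_0)$, they span $\mathbb R^{C-z}$. So condition 1 holds exactly when some stable k-set of H contains z. This happens exactly when $H_0$ has a stable set of size t.

*Case 2.* Let $H_0$ be a graph whose vertices are partitioned into cliques $V_1,\dots,V_{t-1}$, where t ≥ 2. Deciding whether it has a stable set of size t − 1 is NP-complete, by the standard reduction from satisfiability (Karp 1972).

Form H by adding a cycle $c_0,\dots,c_{2t}$ and a vertex z. Make each $V_i$ complete to $\{c_{2i-2},c_{2i-1},c_{2i}\}$, and make z complete to the cycle.

Mapping $V_i$ to $c_{2i-1}$ sends each stable set of H − z to a stable set of the cycle of the same size. A stable set containing z has at most one vertex in each $V_i$ and no cycle vertex. So the stability number of H is t.

The maximum stable sets of an odd cycle span all its coordinates. Any vertex of $V_i$ can replace $c_{2i-1}$ in one of them. Thus the stable t-sets of H span $\mathbb R^{V(H)}$ exactly when one of them contains z, that is, when $H_0$ is a yes-instance.

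To form G, make C = V(H) a clique. For each edge e of H, add a vertex $w_e$ adjacent only to the ends of e. Then G is 2-connected, so $P_I$ is full-dimensional. Put r = |C| − t − 1.

A set R ⊆ C of at most r vertices misses some edge e of H, and then $w_e$ is isolated in G − (C ∖ R). So C is r-robust. The family $\mathcal K$ consists of the complements in C of the stable t-sets of H. Condition 2 holds because any $w_e$ can be deleted from any $S_K$ with $K\in\mathcal K$.

Complementation preserves affine dimension, and each of the two families has constant positive set size. So condition 1 holds exactly when $H_0$ is a yes-instance. □

We finish with separation, which takes polynomial time for r = 0 (Buchanan et al. 2015, Proposition 3).

**Proposition 2.** *Fix k ≥ 1 and r ≥ 1. Given a split graph and a rational point $x'\in[0,1]^V$, it is NP-complete to decide whether x′ violates (2) for some r-robust vertex-cut. This holds even if x′ satisfies all the r′-robust vertex-cut inequalities with r′ < r.*

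*Proof.* The problem is in NP because r is fixed. We reduce from Set Cover (Karp 1972), with sets $S_1,\dots,S_m$ covering a ground set U and a budget t.

We may assume that no r or fewer sets cover U, since such instances are solvable by enumeration. After replacing each element by r copies, we may also assume that any subfamily that is not a cover misses at least r elements.

Let Y be a set of h = 2r(k + r)(2t + 1) new vertices, and make $Q=U\cup Y\cup\{p_1,\dots,p_m\}$ a clique. For each j, and each R ⊆ U ∪ Y with |R| ≤ r and |R ∩ U| < r, add a vertex with neighborhood

$$N_{j,R}=\{p_j\}\cup\big((U\cup Y)\setminus(S_j\cup R)\big).$$

Let x′ equal 0 on U, (k + r − ½)/h on Y, 1/(2t + 1) on each $p_j$, and 1 elsewhere.

A subset of Q containing some $N_{j,R}$ is a vertex-cut. Conversely, suppose that C ⊆ V contains no $N_{j,R}$. Then G − C is connected. It has at least two vertices, because no vertex lies in all the sets $N_{j,R}$. So every vertex-cut C contains some $N_{j,R}$, and hence all but at most r vertices of Y. This gives

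$$x'(C\cap Y)\ \ge\ k+r-\tfrac12-\tfrac1{4t+2}\ \ge\ k+r-1. \tag{4}$$

In particular, x′ satisfies the inequalities with r′ < r.

Suppose that J indexes a cover of size at most t, and let $C=U\cup Y\cup\{p_j:j\in J\}$. Consider R′ ⊆ C with |R′| ≤ r.

- If R′ consists of r elements of U, choose j ∈ J with $S_j\cap R'\ne\emptyset$, and put $R=R'\setminus S_j$.
- Otherwise, use |J| > r to choose j ∈ J with $p_j\notin R'$, and put R = R′ ∩ (U ∪ Y).

In both cases $N_{j,R}\subseteq C\setminus R'$, so C is r-robust. Its weight is at most k + r − ½ + t/(2t + 1), which is less than k + r.

Conversely, let C be r-robust, and let $J=\{j:p_j\in C\}$. For every r-set R′ ⊆ U, the set C ∖ R′ contains some $N_{j,R}$. Then j ∈ J, and $S_j$ meets R′ because |R ∩ U| < r. Hence J indexes a cover.

If |J| ≥ t + 1, then (4) gives

$$x'(C)\ \ge\ k+r-\tfrac12-\tfrac1{4t+2}+\tfrac{t+1}{2t+1}=k+r.$$

So a violated inequality yields a cover of size at most t. □

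## 5 Conclusion

Closure under supersets is not needed to determine the dimension of the k-d-CDS polytope or its facet-inducing bounds. For all k and d, suitable k-blocks supply a polynomial-size affine spanning set for the polytope and for each face obtained by fixing variables. The count c(G) equals the dimension for d ≥ k and is within one of it for d = k − 1. For each fixed pair with d ≤ k − 2, it can be wrong by Ω(n).

Two questions remain open.

- **Equations when d = k − 2.** Theorem 1 computes the affine hull in this case. We do not know whether arbitrary matrices or exponentially large coefficients can occur, as they do for d ≤ k − 3.
- **Separating a larger class.** Proposition 2 concerns the r-robust inequalities themselves. For fixed r ≥ 1, they might belong to a larger class of valid inequalities that can be separated in polynomial time.
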